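# Counting the modes of a finite network: the spectrum of the training Hamiltonian of tanh networks at initialisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the neural tangent kernel (NTK) is frozen, a fit of parton distribution functions (PDFs) resolves the eigenmodes of a training Hamiltonian one after another. We determine how many it resolves at large but finite width $n$. We consider tanh networks of fixed depth at Gaussian initialisation, with a non-degenerate analytic input that depends on one variable. The data are idealised as dense: they determine each flavour on an interval, losing finitely many derivatives. We obtain the leading asymptotics of the logarithm of the $i$-th eigenvalue, with its constant, as $n,i\to\infty$ with $i\le n^{1-\eta}$, for any fixed $\eta>0$. The law is independent of the width only for the first $O((\log n)^{3/2})$ modes. Beyond them the decay is geometric, at a rate of order $(\log n)^{-1/2}$. When $i$ is a power of $n$, the last hidden layer loses resolution while the inner layers keep theirs. For data that measure the flavours locally, we also prove an asymptotic formula for the locally averaged noise variance of the frozen-NTK solution. It is the inverse Fisher density times an explicit density of modes.

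## 1 Introduction

The precision of many predictions for hadron colliders is limited by the PDFs. These are extracted by solving an ill-posed inverse problem, so their uncertainty reflects the inference procedure as well as the measurements. In the NNPDF methodology [1] that procedure is the early-stopped training of a neural network (NN), and its assumptions are largely implicit.

Chiefa, Del Debbio and Kenway [2, 3] exposed these assumptions in the regime where the NTK [4] is frozen. The fit then expands on the eigenmodes of a *training Hamiltonian*, which combines the NTK with the Fisher information $M$ of the data. A mode with eigenvalue $h$ is resolved at time $1/h$, and from then on it lets noise into the solution. In their fit to deep inelastic scattering data the resolution times cover about fourteen orders of magnitude. Only some thirty modes are resolved, although the network has 763 parameters.

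That count was obtained numerically. It leaves open whether the number of modes is a property of the data or of the network, how it responds to width and depth, and where in $x$ the modes lie. Replacing the kernel by its infinite-width limit does not settle these questions. The two kernels differ by fluctuations of order $n^{-1/2}$, and most of the eigenvalues of interest are far smaller.

### Our contribution

We study a tanh network of fixed depth and width $n$, with Gaussian parameters and a non-degenerate analytic input $X(x)$. The NTK is frozen at initialisation. The data determine each flavour on an interval, with the loss of finitely many derivatives. We prove that the number of modes resolved at time $t$ is asymptotic to the integral, over these intervals, of

$$
\varrho(x)=\frac1{\pi^2}\,\max_\ell\ \max_{0\le u\le\nu_\ell}\sqrt{2u\,v_\ell(x)}\;(\log t-u).
$$

Here $v_\ell(x)$ is the conditional variance of the slope of a neuron in hidden layer $\ell$. The cut-off $\nu_\ell$ equals $\log(n/\log t)$ for the last hidden layer and $\log n$ for all the others. The result holds whenever $n,t\to\infty$ with $\log t\le n^{1-\eta}$, so it reaches eigenvalues as small as $\exp(-n^{1-\eta})$.

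The formula has three regimes. Up to $t=n^3$ the count grows like $(\log t)^{3/2}$ and does not depend on the width. After that it is limited by the steepest neurons that the network contains, and is of order $\sqrt{\log n}\,\log t$. When $\log t$ is a power of $n$, the last hidden layer runs out of steep neurons. The inner layers are unaffected, because the following layer supplies products of their activations.

For data that measure all flavours locally, we show that $\varrho$ also fixes the noise part of the error band. After local averaging, the variance is asymptotic to $\varrho(x)$ times the inverse Fisher density.

### Related works

At infinite width, Murray et al. [5] gave a stretched-exponential upper bound on the NTK eigenvalues of a shallow tanh network on the sphere. Holzmüller and Schölpple [6] treat smooth activations at any depth, for which the decay is faster than any power. Fan and Wang [7] found the bulk of the spectrum when width, dimension and sample size are proportional. For shallow networks, Ming and Yu [8] bound from above the singular values of tanh features with bounded parameters, and Bi and Deng [9] estimate condition numbers for deterministic parameters. These works do not give matching asymptotics for the exponentially small eigenvalues of a finite deep network. Kernel methods and NNs have been compared numerically in a PDF fit in Ref. [10].

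Our law has the phase-space form found by Widom [11] for convolution kernels. The recursion for $v_\ell$ is a relative of the one for the length of a curve in a random network [12]. The lower bound uses three known devices: the small-ball method [13], orthogonal ridge polynomials on a ball [14], and the removal of ridge functions by directional derivatives [15].

Section 2 sets up the problem and Section 3 states and discusses the results. The upper and lower bounds are proved in Sections 4 and 5, and the formula for the error band in Section 6. Section 7 concludes. Two appendices contain auxiliary facts.

## 2 Theoretical framework

### 2.1 Network and data

**The parametrisation.** Let $I$ be a compact interval and let $X:I\to\mathbb R^{n_0}$ be real-analytic. The network has $L\ge1$ hidden layers and $N_{\rm out}$ outputs:

$$
\phi^{(\ell)}=W^{(\ell)}\rho^{(\ell-1)}+b^{(\ell)},\qquad \rho^{(0)}=X,\qquad \rho^{(\ell)}=\tanh\phi^{(\ell)},\qquad \mathrm{NN}=\phi^{(L+1)}.
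$$

The hidden widths satisfy $n\le n_\ell\le C_0n$. We write $\langle\cdot\rangle$ for the average over the neurons of a layer.

**Initialisation.** The parameters are independent centred Gaussians. Weights have variance $C_w^{(\ell)}/n_{\ell-1}$ and biases have variance $C_b^{(\ell)}$. The constants $C_w^{(\ell)}>0$ and $C_b^{(\ell)}\ge0$ stay fixed as $n$ grows, so zero biases are allowed. In the first layer this scaling differs from the Glorot rule, whose variance would tend to zero.

Conditionally on the earlier layers, the pre-activations of layer $\ell$ are independent Gaussian processes. Their covariance $\widehat K_\ell$ converges to the kernel $K_\ell$ defined by

$$
K_1(x,x')=C_b^{(1)}+\frac{C_w^{(1)}}{n_0}X(x)\cdot X(x'),\qquad 
K_{\ell+1}(x,x')=C_b^{(\ell+1)}+C_w^{(\ell+1)}\,\mathbb E\left[\tanh\phi(x)\tanh\phi(x')\right],
$$

where $\phi$ is centred Gaussian with covariance $K_\ell$. We make the following assumption on the input.

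> **(A)** Under $K_1$, the pairs $(\phi(x),\phi'(x))$ and $(\phi(x),\phi(x'))$ are non-degenerate for all $x\ne x'$ in $I$.

It holds for the NNPDF input $X=(x,\log x)$ on any $I\subset(0,1]$, since $(\log x)/x$ has positive derivative there. It passes to every $K_\ell$ by Lemma 8. Hence the *slope variance*

$$
v_\ell(x)=\mathrm{Var}\left[\phi'(x)-\alpha_\ell(x)\phi(x)\right],\qquad \alpha_\ell(x)=\frac{\mathbb E[\phi(x)\phi'(x)]}{\mathbb E[\phi(x)^2]},
$$

computed under $K_\ell$, is continuous and positive.

**The data.** We absorb the preprocessing factors, the theory and the experimental covariance into a fixed non-negative quadratic form $\|g\|_M^2$ on smooth functions $g:I\to\mathbb R^{N_{\rm out}}$. This is the continuum version of the operator $M$ of Ref. [3]. We denote Sobolev spaces by $H^s$.

> **(B)** There are closed intervals $D_j\subset I$ of positive length and an integer $s\ge0$ such that, for every $j$ and every $\chi\in C_c^\infty(\operatorname{int}D_j)$,
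> $$\|g\|_M\le C\sum_{j'}\|g_{j'}\|_{H^s(D_{j'})},\qquad \|\chi g_j\|_{H^{-s}(\mathbb R)}\le C_\chi\|g\|_M .$$

The simplest example is a local measurement on an interval $D$,

$$
\|g\|_M^2=\int_D g(x)^Tw(x)\,g(x)\,dx, \tag{1}
$$

with a continuous, positive-definite Fisher density $w$. Assumption (B) also allows non-local data and smoothing of any finite order. It is an idealisation of dense data, and no finite dataset satisfies it exactly.

### 2.2 The training Hamiltonian

Give the parameter $\theta_\mu$ the learning rate $\lambda_\mu$, equal to $\lambda_w^{(\ell)}/n_{\ell-1}$ for a weight and to $\lambda_b^{(\ell)}$ for a bias. We assume that $\lambda_w^{(\ell)},\lambda_b^{(\ell)}\in[0,C_0]$ and that $\lambda_w^{(\ell)}\ge1/C_0$ for $\ell\ge2$. They may depend on $n$. This covers the NTK parametrisation. It also covers plain gradient descent, for which $\lambda_\mu=1/n$ and $t$ is $n$ times the flow time.

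At initialisation, define the tangent functions and the NTK by

$$
g_\zeta=\sum_\mu\sqrt{\lambda_\mu}\,\zeta_\mu\,\partial_\mu\mathrm{NN},\qquad 
\Theta(x,x')=\sum_\mu\lambda_\mu\,\partial_\mu\mathrm{NN}(x)\,\partial_\mu\mathrm{NN}(x')^T .
$$

Let $h^{(1)}\ge h^{(2)}\ge\dots$ be the non-zero eigenvalues of the form $\zeta\mapsto\|g_\zeta\|_M^2$, with orthonormal eigenvectors $\zeta_i$. They are the eigenvalues of the training Hamiltonian of Ref. [3], and $q^{(i)}=g_{\zeta_i}$ are its modes. The number of modes resolved at time $t$ is

$$
N(t)=\#\{i:\ h^{(i)}t>1\}.
$$

For a given NTK, the noise of the data contributes to the frozen-NTK solution the pointwise covariance [3]

$$
\Sigma_t(x)=\sum_i\frac{\bigl(1-e^{-h^{(i)}t}\bigr)^2}{h^{(i)}}\,q^{(i)}(x)\,q^{(i)}(x)^T .
$$

**Conventions.** We write "whp" for "with probability tending to one", and $O_P(1)$ for a tight sequence of random variables. In the derivative bounds below, these variables do not depend on the order of the derivative. The positive constants $c,C$ may change from line to line.

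## 3 The spectrum at finite width

Put $E=\log t$ and $\nu=\log n$, and define

$$
\Psi(E,\nu)=\max_{0\le u\le\nu}\sqrt{2u}\,(E-u),\qquad 
\nu_\ell=\begin{cases}\log n,&\ell<L,\\ \log(n/E),&\ell=L.\end{cases}
$$

The maximum is attained at $u=\min(E/3,\nu)$. The density of modes and its integral are

$$
\varrho(x)=\frac1{\pi^2}\max_{1\le\ell\le L}\sqrt{v_\ell(x)}\;\Psi(E,\nu_\ell),\qquad 
\mathcal N(t)=\sum_j\int_{D_j}\varrho(x)\,dx .
$$

For $b\ge1$, the definition of $\Psi$ gives

$$
b\,\Psi(E,\nu)\le\Psi(bE,\nu)\le b^{3/2}\Psi(E,\nu),\qquad 
\Psi(E,\nu)\le\Psi(E,b\nu)\le\sqrt b\,\Psi(E,\nu). \tag{2}
$$

**Theorem 1.** *Assume (A) and (B), and fix $\eta\in(0,1)$. Let $n\to\infty$ and $t\to\infty$ in any way such that $\log t\le n^{1-\eta}$. For the NTK at initialisation, $N(t)/\mathcal N(t)\to1$ in probability.*

To express this in terms of eigenvalues, let

$$
\mathcal L(a)=\sum_j\int_{D_j}\sqrt{\max\{v_1,\dots,v_{L-1},(1-a)v_L\}}\;dx,\qquad 
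i_*=\frac{\mathcal L(0)}{\pi^2}(2\log n)^{3/2}.
$$

**Corollary 2.** *Assume (A) and (B). Let $n,i\to\infty$ with $\log i/\log n\to a\in[0,1)$. At initialisation, in probability,*

$$
\log\frac1{h^{(i)}}\sim
\begin{cases}
\dfrac32\left(\dfrac{\pi^2 i}{\mathcal L(0)}\right)^{2/3},& i\le i_*,\\[3mm]
\log n+\dfrac{\pi^2 i}{\mathcal L(a)\sqrt{2\log n}},& i\ge i_*.
\end{cases}
$$

*Proof.* If $E$ denotes the right-hand side, then $\mathcal N(e^E)\sim i$. By Theorem 1 and eq. (2), whp $N(e^{(1-\varepsilon)E})<i<N(e^{(1+\varepsilon)E})$ for every $\varepsilon\in(0,1)$. ∎

**Theorem 3.** *Assume (A), and let $M$ be given by eq. (1). In the limit of Theorem 1, for every interval $J\subset D$,*

$$
\int_J\Sigma_t(x)\,dx=\int_J\varrho(x)\,w(x)^{-1}\,dx+o_P(\mathcal N(t)).
$$

Before proving these statements we discuss their meaning.

**Origin of the formula.** The following argument is only heuristic. A neuron crosses zero near $x$ with slope $\sqrt{2uv_\ell}$ with probability about $e^{-u}$. Its activation then has poles at distance $\pi/(2\sqrt{2uv_\ell})$ from the real axis. Such neurons contribute a power $\exp(-u-\pi\xi/\sqrt{2uv_\ell})$ at frequency $\xi$. Equating this to $1/t$ gives the highest resolved frequency, and $\xi/\pi$ is the corresponding density of modes. Among $n$ neurons, $u$ reaches $\log n$. If about $E$ such neurons are needed, it reaches only $\log(n/E)$.

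**Data and methodology.** At leading order the count depends on the data only through the ranges $D_j$. Their precision, their order of smoothing and the preprocessing factors all drop out. In Theorem 3 the data supply the factor $w^{-1}$, while the architecture and the training time supply $\varrho$.

**Width and depth.** In the range of Theorem 1, whp $N(t)\le C\sqrt{\log n}\,\log t$, whereas a deep network has of order $n^2$ parameters. At $E=n^a$, a network with one hidden layer also loses a factor $\sqrt{1-a}$. Adding a second hidden layer restores the full resolution of the first, however small $v_2$ may be.

**Example.** For $X=(x,\log x)$ and zero biases,

$$
v_1(x)=\frac{C_w^{(1)}}2\,\frac{(1-\log x)^2}{x^2+\log^2x}.
$$

Since $\phi'-\alpha_\ell\phi$ is independent of $\phi$ at a given point, the later layers follow from

$$
v_{\ell+1}=C_w\,\mathbb E[\operatorname{sech}^4\phi]\,v_\ell
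+C_w\alpha_\ell^2\left(\mathbb E[\phi^2\operatorname{sech}^4\phi]-\frac{C_w\,\mathbb E[\phi\tanh\phi\operatorname{sech}^2\phi]^2}{K_{\ell+1}(x,x)}\right),
$$

where $C_w=C_w^{(\ell+1)}$ and $\phi$ has variance $K_\ell(x,x)$. As $x\to0$ we have $\alpha_1\sim1/(x\log x)$, and the bracket for $\ell=1$ is of order $1/|\log x|$. Thus $x\sqrt{v_2}$ is of order $|\log x|^{-3/2}$, while $x\sqrt{v_1}$ is of order $x$. With the two hidden layers of NNPDF, the constant $\mathcal L(0)$ therefore stays bounded however far the data extend towards small $x$.

## 4 Upper bound: the smoothness of the tangent functions

Fix a closed interval $J\subset I$ of positive length and set

$$
[g]_k=\frac1{k!}\sup_J\left|\partial_x^kg\right|,\qquad 
\beta_\ell=\frac2\pi\max_J\sqrt{v_\ell},\qquad 
m_k=\max_{0\le u\le\nu}(2u)^{k/2}e^{-u/2}.
$$

The last maximum is attained at $u=\min(k,\nu)$, and $m_0=1$. For $k\ge1$ the numbers $\mu_k=m_k^{1/k}$ are non-decreasing, and

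$$
\tfrac2e\min(k,\nu)\le\mu_k^2\le2\min(k,\nu),\qquad m_k\le\sqrt{2k}\;m_{k-1}. \tag{3}
$$

### 4.1 A single neuron

**Lemma 4.** *Let $\phi,\dot\phi$ be smooth functions with $[\phi]_j+[\dot\phi]_j\le YB_0^jm_j$ for all $j\ge0$, and let*

$$
S=\sup_J\frac{|\phi'|}{\sqrt{\phi^2+\pi^2/4}} .
$$

*For every $\varepsilon>0$ there is $C=C(\varepsilon,B_0)$ such that, for all $k\ge1$,*

$$
[\tanh\phi]_k+[\dot\phi\operatorname{sech}^2\phi]_k\le C(1+Y)\Lambda^k,\qquad 
\Lambda=\max\left\{(1+\varepsilon)S,\ (1+\varepsilon)B_0\mu_k,\ C\sqrt Y\right\}.
$$

*Proof.* Fix $x\in J$ and put $a=\phi(x)$. The distance from $a$ to the nearest pole of $\tanh$ is $d_a=\sqrt{a^2+\pi^2/4}\ge1$. The expansion of $\tanh$ over its poles $z$ gives, for $p\ge1$,

$$
\frac{|\tanh^{(p)}(a)|}{p!}\le\sum_z|a-z|^{-p-1}\le d_a^{1-p}\,\frac{\tanh a}{a}\le3d_a^{-p}.
$$

The last bound also holds for $p=0$. Up to order $k$, the Taylor coefficients of $(\phi(x+z)-a)/d_a$ are dominated by those of

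$$
T(z)=Sz+Y\sum_{j=2}^k(B_0\mu_jz)^j .
$$

Using $\mu_j\le\mu_k$ and $\mu_j^2\le2j$, we find for large enough $C$ that

$$
T(1/\Lambda)\le\frac1{1+\varepsilon}+\frac{YB_0^2}{\Lambda^2}\sum_{j\ge2}2j(1+\varepsilon)^{2-j}\le\frac1{1+\varepsilon/2}.
$$

Up to order $k$, the two functions in the statement are dominated by

$$
3\sum_pT(z)^p\qquad\text{and}\qquad 3Y\sum_p(p+1)T(z)^p\sum_{j\le k}B_0^jm_jz^j .
$$

Both series have non-negative coefficients and are at most $C(1+Y)$ at $z=1/\Lambda$. This bounds their $k$-th coefficients. ∎

### 4.2 The whole network

**Proposition 5.** *Assume (A).*

*(i) If $B>\max_\ell\beta_\ell$, then $[g_\zeta]_k\le O_P(1)B^km_k|\zeta|$ for all $k$ and $\zeta$.*

*(ii) Let $\nu^3\le E\le n^{1-\eta}$ and $\Omega=(1+\varepsilon)\max_\ell\beta_\ell\sqrt{2\nu_\ell}$, with $\varepsilon>0$ fixed. Whp there is a positive function $Q$, independent of $\zeta$, such that $\|1/Q\|_{C^s(J)}\le e^{o(E)}$ and $[Qg_\zeta]_k\le e^{o(E)}\Omega^k|\zeta|$ for all $k$ and $\zeta$.*

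*Proof of (i).* First let $\zeta$ be a standard Gaussian vector independent of the network. Denote by a dot the derivative along $(\sqrt{\lambda_\mu}\zeta_\mu)_\mu$. Then

$$
\dot\phi^{(\ell)}=\dot W^{(\ell)}\rho^{(\ell-1)}+\dot b^{(\ell)}+W^{(\ell)}\dot\rho^{(\ell-1)},\qquad 
\dot\rho^{(\ell)}=\dot\phi^{(\ell)}\operatorname{sech}^2\phi^{(\ell)},\qquad g_\zeta=\dot\phi^{(L+1)} .
$$

We show by induction that, for every $B>\max(0,\beta_1,\dots,\beta_\ell)$,

$$
\left\langle[\rho_i^{(\ell)}]_k^2+[\dot\rho_i^{(\ell)}]_k^2\right\rangle\le O_P(1)B^{2k}m_k^2\qquad\text{for all }k\ge0. \tag{4}
$$

For $\ell=0$ this follows from the analyticity of $X$ and the lower bound on $\mu_k$ in eq. (3).

Suppose that eq. (4) holds for $\ell-1$. Fix $B_0>\max(0,\beta_1,\dots,\beta_{\ell-1})$ and $b>\beta_\ell$. Condition on the earlier layers and on their components of $\zeta$. The pairs $(\phi_i,\dot\phi_i)$ of layer $\ell$ are then independent, identically distributed Gaussian processes. Define

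$$
Y_i=\sum_{k\ge0}\frac{[\phi_i]_k+[\dot\phi_i]_k}{B_0^km_k}.
$$

The supremum of a function on $J$ is at most its modulus at one point plus the integral of the modulus of its derivative. Apply this to each term, and use eq. (3) together with eq. (4) for some $B<B_0$. The $k$-th term then has sub-Gaussian norm $O_P(1)(k+1)^{3/2}(B/B_0)^k$. Hence $Y_i$ has conditional sub-Gaussian norm $O_P(1)$.

The quantity $S$ of Lemma 4 satisfies

$$
S_i\le\sup_J|\alpha_\ell|+\frac2\pi\sup_J|\phi_i'-\alpha_\ell\phi_i| .
$$

By Lemma 8, the last supremum has conditional mean $O_P(1)$, and the variance of $\phi_i'-\alpha_\ell\phi_i$ tends uniformly to $v_\ell$. We apply Gaussian concentration [20]. Whp there are $C=O_P(1)$ and conditionally independent variables $U_i\ge0$ such that

$$
S_i\le C+b\sqrt{2U_i},\qquad Y_i\le C\sqrt{1+U_i},\qquad \mathbb P(U_i>u)\le2e^{-u}. \tag{5}
$$

In particular,

$$
\max_iU_i\le\nu+O_P(1),\qquad \left\langle e^{U_i}(1+U_i)^{-2}\right\rangle=O_P(1).
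$$

Put $B_1=(1+2\varepsilon)\max(B_0,b)$. After enlarging $C$, the number $\Lambda$ of Lemma 4 obeys $\Lambda_i\le B_1\max\{\mu_k,\sqrt{2(U_i+C)}\}$. Therefore

$$
\begin{aligned}
\left\langle(1+Y_i)^2\Lambda_i^{2k}\right\rangle
&\le O_P(1)B_1^{2k}\Bigl(m_k^2+\max_{u\le\nu+C}(1+u)^3(2u)^ke^{-u}\Bigr)\\
&\le O_P(1)B_1^{2k}(k+4)^3(1+C/\nu)^km_k^2 ,
\end{aligned}
$$

because the maximiser is at most $k+3$. We may take $B_0$ and $b$ arbitrarily close to their lower limits and $\varepsilon$ arbitrarily small. Lemma 4 then gives eq. (4) for $k\ge1$, and the case $k=0$ follows from $\langle Y_i^2\rangle=O_P(1)$.

The bound on $Y_i$, applied to the output layer, gives $[g_\zeta]_k\le O_P(1)B^km_k$ for Gaussian $\zeta$. To pass to all $\zeta$, fix $\delta>0$. By Fubini's theorem there is a constant $C$ with the following property: for a set of networks of probability $1-\delta$, the bounds $[g_\zeta]_k\le CB^km_k$ hold with $\zeta$-probability at least $1/2$. For a fixed network, each component of $\partial_x^kg_\zeta(x)$ is a linear form in $\zeta$. Its norm is at most twice the median of its modulus. This proves (i).

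*Proof of (ii).* Construct the variables in eq. (5) for layer $L$ with the dotted quantities omitted, so that they do not depend on $\zeta$. Call a neuron *steep* if $U_i>\nu_L+\log\nu$. There are $O_P(E/\nu)$ steep neurons.

Since $\nu_L\ge\eta\nu$, we can choose $B_0$, $b$ and the tolerance in Lemma 4 so that whp

$$
B_0\sqrt{2\nu}\le\frac{\Omega}{1+\varepsilon/2},\qquad \Lambda_i\le\frac{\Omega}{1+\varepsilon/2}
$$

for every $k$ and every neuron that is not steep.

Now sum the Taylor series on a disc of radius $1/\Omega$ centred in $J$, using $m_k\le(2\nu)^{k/2}$ and $\max_iY_i=O_P(\sqrt\nu)$. On this disc every $\phi_i^{(L)}$ is holomorphic and $O_P(\sqrt\nu)$. The same holds for $\tanh\phi_i^{(L)}$ if $i$ is not steep. By the argument with linear forms used in (i), every $\dot\phi_i^{(L)}$ is holomorphic and $O_P(\sqrt\nu)|\zeta|$.

Let

$$
Q=\prod_{i\text{ steep}}\cosh^2\phi_i^{(L)} .
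$$

This factor cancels the poles that the steep neurons contribute to $g_\zeta=\dot\phi^{(L+1)}$. Thus $Qg_\zeta$ is holomorphic on the disc, and whp it is bounded by $n^C\exp(O_P(E/\sqrt\nu))|\zeta|=e^{o(E)}|\zeta|$. Cauchy's estimate gives the bound on $[Qg_\zeta]_k$. Finally, the factors of $1/Q$ are at most one on $J$, so the Leibniz rule gives $\|1/Q\|_{C^s(J)}\le n^C$ whp. ∎

### 4.3 Counting

**Proposition 6.** *Fix $a\in\mathbb R^{N_{\rm out}}$ and $\varepsilon>0$. In the setting of Theorem 1, whp there is a subspace of codimension at most $(1+\varepsilon)\int_J\varrho$ on which*

$$
\|a\cdot g_\zeta\|_{H^s(J)}\le\varepsilon\,t^{-1/2}|\zeta| .
$$

*Moreover, simultaneously for all $t'\ge1$,*

$$
N(t')\le O_P(1)(1+\log t')^{3/2}. \tag{6}
$$

*Proof.* Let $k\ge s$ and $\Xi\ge1$. Require of a smooth function $F$ that its derivatives of order less than $k$ agree at the two ends of $J$. Require also that its Fourier coefficients on $J$ vanish at frequencies below $\Xi$. These are at most $k+1+|J|\Xi/\pi$ linear conditions. Under them, Parseval's identity gives

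$$
\|F\|_{H^s(J)}\le C\,\Xi^{s-k}\,k!\,[F]_k . \tag{7}
$$

If $E\le\nu^3$, take $F=a\cdot g_\zeta$ and

$$
u=\min(E/3,\nu),\quad k=\lceil(E-u)/2\rceil,\quad u'=\min(k,\nu),\quad \Xi=(1+\varepsilon)Bk\sqrt{2u'} .
$$

Then $u\le u'\le u+1$ and $m_k=(2u')^{k/2}e^{-u'/2}$. By Proposition 5(i) and Stirling's formula, the right-hand side of eq. (7) is at most

$$
O_P(1)\,\Xi^s\sqrt k\,(1+\varepsilon)^{-k}e^{-k-u/2}|\zeta|=o_P(e^{-E/2})|\zeta| .
$$

The codimension is $(1+\varepsilon+o(1))|J|B\,\Psi(E,\nu)/(2\pi)$. In this range $\Psi(E,\nu)\sim\Psi(E,\nu_L)$.

If $E>\nu^3$, take $F=Q\,a\cdot g_\zeta$, $k=\lceil E/2\rceil$ and $\Xi=(1+\varepsilon)k\Omega$. The factor $(1+\varepsilon)^{-k}$ absorbs both factors $e^{o(E)}$ in Proposition 5(ii), so the same bound on $a\cdot g_\zeta$ follows. The codimension is $(1+\varepsilon+o(1))|J|E\Omega/(2\pi)$. In this range $\Psi(E,\nu_\ell)\sim E\sqrt{2\nu_\ell}$.

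In both cases, with $B$ close to its lower limit, the codimension is at most $(1+O(\varepsilon))|J|\max_J\varrho$. Subdividing $J$ into short intervals and reducing $\varepsilon$ proves the first claim.

For eq. (6), use Proposition 5(i) with $J=I$ and $m_k\le(2k)^{k/2}$. Take $k=\lceil\log t'+O_P(1)\rceil$ and $\Xi=Ck^{3/2}$ in eq. (7), and apply (B) and the min–max principle. ∎

Apply Proposition 6 to flavour $j$ on $D_j$, for each $j$. By (B) and the min–max principle, whp $N(t)\le(1+\varepsilon)\mathcal N(t)$. This is the upper bound in Theorem 1.

## 5 Lower bound: separating nearby points

For a finite set $\mathcal X\subset I$ and $y\in\mathcal X$, let

$$
r_\ell(y|\mathcal X)=\min_{c:\ c_y=1}\Bigl\langle\Bigl(\sum_{x\in\mathcal X}c_x\,\rho_i^{(\ell)}(x)\Bigr)^2\Bigr\rangle . \tag{8}
$$

This measures how well layer $\ell$ separates $y$ from the other points.

Fix $\ell$ and $\varepsilon,\delta,\kappa>0$. We call $(\mathcal X,y)$ *$\Psi$-sparse* if two conditions hold:

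- distinct points of $\mathcal X$ are at least $\kappa/\Psi$ apart;
- distinct points of $\mathcal X\cap[y-\delta,y+\delta]$ are at least $(1+\varepsilon)\pi^2/(\Psi\sqrt{v_\ell(y)})$ apart.

**Proposition 7.** *Assume (A), and let $n,E\to\infty$ with $E\le n^{1-\eta}$. Whp the following hold for all members of any deterministic family of $n^{O(1)}$ pairs $(\mathcal X,y)$.*

*(a) If the pair is $\Psi(E,\log(n/E))$-sparse, then $r_\ell(y|\mathcal X)\ge e^{-E}$.*

*(b) If $\ell<L$, $E\ge\nu^3$ and the pair is $\Psi(E,\log n)$-sparse, then $r_{\ell+1}(y|\mathcal X)\ge e^{-E}$.*

### 5.1 Reduction to one neuron

It suffices to treat coefficients with $|c|_\infty\le e^{KE}$, for an arbitrary fixed $K$. Indeed, by eq. (2), if $K$ is large then every pair $(\mathcal X,y')$ with $y'\in\mathcal X$ is sparse when $E$ is replaced by $KE$. Apply the restricted statement at that level, with $\eta/2$ in place of $\eta$ and $y'$ at the largest coefficient. The quadratic form in eq. (8) is then at least $e^{-KE}|c|_\infty^2$. This exceeds one when $|c|_\infty>e^{KE}$.

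Condition on the layers that precede the layer under study. Its pre-activations can be written as $\phi_i(x)=Z_i\cdot\gamma(x)$, with independent standard Gaussian vectors $Z_i$. The vector $\gamma(x)$ consists of the rescaled activations of the previous layer and a constant entry for the bias. It satisfies $\gamma(x)\cdot\gamma(x')=\widehat K(x,x')$. By Lemma 8 we may assume that $\widehat K$ is as close to its limit in $C^4$ as we wish. All geometric constants below are then uniform in $y$.

Set

$$
G(Z)=\sum_{x\in\mathcal X}c_x\tanh(Z\cdot\gamma(x)).
$$

Suppose that, for all admissible coefficients and some fixed $c_0>0$,

$$
\mathbb P(|G(Z)|\ge\tau)\ge p,\qquad np\ge n^{c_0}|\mathcal X| . \tag{9}
$$

The events in eq. (9) are preimages of unions of two half-spaces in $\mathbb R^{\mathcal X}$. By (F7) of Appendix B, each of them contains a fraction at least $p/2$ of the neurons, except with probability $\exp(-n^{c})$. The form in eq. (8) is then at least $p\tau^2/2$, and a union bound covers the family.

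It remains to prove eq. (9) with $p\tau^2/2\ge e^{-E}$. In both parts $|\mathcal X|\le CE\sqrt{\min(E,\nu)}$. We fix a number $\varepsilon'>0$ that is small in terms of $\varepsilon$.

### 5.2 Steep neurons: proof of (a)

Let $u_0=\min(E/3,\log(n/E))$, so that $\Psi=\sqrt{2u_0}(E-u_0)$. Put

$$
u=(1-\varepsilon')u_0,\qquad R=\sqrt{2u},\qquad \sigma=|\gamma(y)|,\qquad e_0=\gamma(y)/\sigma .
$$

Let $m$ be an odd integer nearest to $(1-\varepsilon')R\sigma(E-u_0)/\pi$. Then $R\to\infty$ and $m/E\to\infty$. We construct a homogeneous polynomial of degree $m$ that singles out $y$.

**Nearby points.** Project $\gamma(x)$ onto the plane spanned by $\gamma(y)$ and $\gamma'(y)$, and let $\theta(x)$ be its angle from $e_0$. The derivative $\theta'(y)$ is close to $\sqrt{v_\ell(y)}/\sigma$. Hence there is a fixed $\delta'\le\delta$ such that

$$
\theta'(x)\ge(1-\varepsilon')\sqrt{v_\ell(y)}/\sigma,\qquad|\theta(x)|\le\pi/4\qquad\text{for }|x-y|\le\delta' .
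$$

Let $m'=m-\lceil\varepsilon'm\rceil$. By sparsity, and since $\varepsilon'$ is small, the angles of these points are at least $\pi/m'$ apart modulo $\pi$.

By (F6) there is a sum $\sum_{k=0}^{m'}t_ke^{i(2k-m')\theta}$ with $\sum|t_k|^2\le1$ that equals one at $\theta=0$ and vanishes at the other angles. Its real part extends to a homogeneous polynomial $P_0$ of degree $m'$ in the two coordinates of the plane. It is bounded by $\sqrt{m+1}$ on the unit disc.

**Distant points.** For $|x-y|\ge\delta'$, Lemma 8 and compactness give $|\gamma(x)\cdot e_0|\le(1-2\kappa')|\gamma(x)|$ for some fixed $\kappa'>0$.

Let $\Pi$ be the projection onto the span of $\gamma(y)$, $\gamma'(y)$ and the values of $\gamma$ on a fixed, sufficiently fine net of $I$. The unit vectors $e(x)=\Pi\gamma(x)/|\Pi\gamma(x)|$ then satisfy $|e(x)\cdot e_0|\le1-\kappa'$ at all distant points. By adding unused Gaussian coordinates, we may take the range of $\Pi$ to have a fixed dimension $d\ge3$.

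Define $P(e)=(e\cdot e_0)^{m-m'}P_0(e)$. Then $P(e(y))=1$, and $P(e(x))=0$ at the other nearby points. At distant points $|P(e(x))|\le e^{-cm}$.

**A large value of $G$.** Fix $Z^\perp=(1-\Pi)Z$ arbitrarily. Write $\Pi Z=R\omega$, with $\omega$ uniform in the unit ball of $\mathbb R^d$. Lemma 10 provides a function $A$ with $\|A\|_{L^2}\le m^C$ such that

$$
\mathbb E_\omega[AG]=\sum_xc_x\,P(e(x))\;\mathbb E_\omega\Bigl[p_m(\omega_1)\tanh\bigl(R|\Pi\gamma(x)|\,\omega_1+Z^\perp\cdot\gamma(x)\bigr)\Bigr].
$$

Each expectation on the right has modulus at most one. Since $m/E\to\infty$, the distant points contribute at most $e^{-2E}$ in total. At $x=y$ we have $Z^\perp\cdot\gamma(y)=0$, so Lemma 11 applies. It follows that

$$
\sup_{|\omega|\le1}|G|\ge\exp\Bigl(-\frac{\pi m}{2R\sigma}-o(E)\Bigr).
$$

**Its probability.** The function $z\mapsto\tanh(az+b)$, with $a>0$ and $b$ real, is bounded by one for $|\operatorname{Im}z|\le\pi/(4a)$. By (F1), $G$ is therefore within $e^{-2E}$ of a polynomial of degree $O(RE)$ on the ball.

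Apply (F3) with $\vartheta=R^{-4}$. On a fraction $R^{-4d}$ of the ball, $|G|$ is within a factor $e^{O(E/R)}=e^{o(E)}$ of its supremum. The Gaussian density of $\Pi Z$ is at least $ce^{-u}$ on the ball of radius $R$. Since $Z^\perp$ was arbitrary, the first inequality in eq. (9) holds with

$$
p=e^{-u}R^{-C},\qquad \tau^2=e^{-(1-\varepsilon')(E-u_0)-o(E)} .
$$

The second holds because $ne^{-u}\ge E\,n^{\eta\varepsilon'}$ and $R^2\le2\nu$. Finally $p\tau^2=e^{-(1-\varepsilon')E-o(E)}$, which proves (a). ∎

### 5.3 Products of neurons: proof of (b)

We now study layer $\ell+1$, so $\gamma$ is built from the activations of layer $\ell$. We split $\mathcal X$ into classes thin enough for layer $\ell$, and multiply the resulting separating functions.

**Splitting the points.** Let $q=\lfloor E/\nu^2\rfloor$ and $E_0=(1-\varepsilon')E/q$. Then $E_0\sim(1-\varepsilon')\nu^2$, and

$$
\Psi(E_0,\log(n/E_0))\sim(1-\varepsilon')\,\Psi(E,\nu)/q .
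$$

Number the points of $\mathcal X$ in increasing order by consecutive integers, giving $y$ the index zero. For each residue $k$ modulo $q$, let $\mathcal X_k$ consist of $y$ and of the points whose index is congruent to $k$ and has modulus at least $q$.

Indices within $\mathcal X_k$ differ by at least $q$. Hence part (a) applies at level $E_0$, with $\varepsilon/2$ and $\kappa/2$, and gives $r_\ell(y|\mathcal X_k)\ge e^{-E_0}$. By duality there is a vector $a_k$ with

$$
|a_k|\le Ce^{E_0/2},\qquad a_k\cdot\gamma(y)=1,\qquad a_k\cdot\gamma(x)=0\quad\text{for }x\in\mathcal X_k\setminus\{y\}.
$$

Fewer than $2q$ points $x\ne y$ remain. For each of them, non-degeneracy gives a vector $a$ with $a\cdot\gamma(y)=1$, $a\cdot\gamma(x)=0$ and $|a|\le C/|x-y|\le Cn$.

Altogether we have $m\le3q$ vectors, and $m\log n=O(E/\nu)=o(E)$. They satisfy

$$
\prod_{k}|a_k|\le e^{(1-\varepsilon')E/2+o(E)},\qquad 
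\prod_k(a_k\cdot\nabla)\,G(Z)=\tanh^{(m)}(Z\cdot\gamma(y)).
$$

**A large derivative of $G$.** The function $\tanh^{(m)}$ is a polynomial of degree $m+1$ in $\tanh$, with leading coefficient $\pm m!$. By (F4), that polynomial exceeds $8^{-m-1}$ in modulus on half of $[-1/2,1/2]$. The density of $\tanh(Z\cdot\gamma(y))$ is bounded below on this interval. Thus, with probability at least a constant $c_1>0$, the Hilbert–Schmidt norm of $\nabla^mG(Z)$ is at least

$$
\tau_0=e^{-(1-\varepsilon')E/2-o(E)} .
$$

Let $Z'$ be an independent copy of $Z$ and put $F(z)=G(Z\cos z+Z'\sin z)$. For fixed $Z$, the derivative $F^{(m)}(0)$ is a polynomial in $Z'$ of degree at most $m$. Its part of degree $m$ is $\nabla^mG(Z)[Z',\dots,Z']$. Projecting on the Hermite polynomials of degree $m$ shows that its $L^2$ norm is at least $\tau_0$ on the event above. By (F5),

$$
|F^{(m)}(0)|\ge(c/m)^m\tau_0=\tau_0e^{-o(E)}
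$$

with probability at least $c_1/2$.

**A large value of $G$.** Choose a constant that bounds both $|Z\cdot\gamma|$ and $|Z'\cdot\gamma|$ on $I$, except with probability $c_1/4$. Outside that exception, $F$ is holomorphic in a fixed strip and is bounded there by $|\mathcal X|e^{KE}$.

By (F1), $F$ is within $e^{-2E}$ of a polynomial of degree $O(E)$, both on $[-1,1]$ and on a fixed disc about zero. Their $m$-th derivatives at zero therefore differ by at most $e^{-2E+o(E)}$. Applying (F2) $m$ times gives $\sup_{[-1,1]}|F|\ge\tau_0e^{-o(E)}$. By (F3) with $\vartheta=1/\nu$, a bound of the same form holds on a fraction $1/\nu$ of $[-1,1]$.

All of this occurs with probability at least $c_1/4$. For each real $z$, the vector $Z\cos z+Z'\sin z$ is standard Gaussian. Fubini's theorem now gives the first inequality in eq. (9) with $p=c_1/(4\nu)$ and $\tau=\tau_0e^{-o(E)}$. The second holds because $|\mathcal X|\le Cn^{1-\eta}\sqrt\nu$. Again $p\tau^2=e^{-(1-\varepsilon')E-o(E)}$, which proves (b). ∎

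### 5.4 From points to modes

Fix a small $\varepsilon>0$. Choose $\mathcal X\subset I$ so that the integral of $\varrho$ between consecutive points is $1+2\varepsilon$. By eq. (2), all the numbers $\Psi(E,\nu_\ell)$ are comparable.

For $y\in\mathcal X$, let $\ell$ attain the maximum in $\varrho(y)$. Since the functions $\log v_1,\dots,\log v_L$ are uniformly continuous, $(\mathcal X,y)$ is $\Psi(E,\nu_\ell)$-sparse for some fixed $\delta$ and $\kappa$. If $\ell=L$, we apply Proposition 7(a). If $E<\nu^3$, we apply it with $\varepsilon/2$, since then $\nu_L\sim\nu$. In the remaining case we apply Proposition 7(b). Whp, every $y$ thus has a layer $\ell'\le L$ with $r_{\ell'}(y|\mathcal X)\ge e^{-E}$.

Let $\Gamma(x)=\partial\,\mathrm{NN}(x)/\partial\phi^{(\ell'+1)}(x)$, and keep in the NTK only the weights of layer $\ell'+1$. For any vectors $c_x\in\mathbb R^{N_{\rm out}}$,

$$
\sum_{x,x'}c_x^T\Theta(x,x')c_{x'}
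\ge\lambda_w^{(\ell'+1)}\Bigl\langle\Bigl|\sum_x\Gamma(x)^Tc_x\,\rho_i^{(\ell')}(x)\Bigr|^2\Bigr\rangle
\ge c\,e^{-E}|\Gamma(y)^Tc_y|^2\ge c\,e^{-E}|c_y|^2 .
$$

The second step applies eq. (8) to each component, and the third uses Lemma 9. Choosing $y$ with the largest $|c_y|$ shows that the NTK matrix on $\mathcal X$ has smallest eigenvalue at least $ce^{-E}/|\mathcal X|$.

Take closed intervals $D_j'\subset\operatorname{int}D_j$ that carry all but a fraction $\varepsilon$ of $\mathcal N(t)$. Consider the principal submatrix indexed by the pairs $(j,x)$ with $x\in D_j'$. It provides a subspace of vectors $\zeta$, of dimension $(1-O(\varepsilon))\mathcal N(t)$, on which

$$
\max_j\sup_{D_j'}|g_{\zeta,j}|\ge e^{-E/2-o(E)}|\zeta| .
$$

Let $\chi\in C_c^\infty(\operatorname{int}D_j)$ equal one on $D_j'$. For a large fixed $r$, Sobolev interpolation, (B) and Proposition 5(i) give

$$
\sup|\chi g_{\zeta,j}|\le C\|\chi g_{\zeta,j}\|_{H^{-s}}^{1-\varepsilon}\|\chi g_{\zeta,j}\|_{H^r}^{\varepsilon}\le O_P(1)\,\|g_\zeta\|_M^{1-\varepsilon}|\zeta|^\varepsilon .
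$$

Hence whp $\|g_\zeta\|_M^2>e^{-(1+2\varepsilon)E}|\zeta|^2$ for all non-zero $\zeta$ in this subspace. By the min–max principle,

$$
N(t^{1+2\varepsilon})\ge(1-O(\varepsilon))\,\mathcal N(t).
$$

Replace $t$ by $t^{1/(1+2\varepsilon)}$, use eq. (2), and let $\varepsilon\to0$. This completes the proof of Theorem 1. ∎

## 6 The error band

We now prove Theorem 3. The functions $\psi_i=w^{1/2}q^{(i)}/\sqrt{h^{(i)}}$ are orthonormal in $L^2(D;\mathbb R^{N_{\rm out}})$. Let $H$ be the operator with these eigenfunctions and eigenvalues $h^{(i)}$. Put $f(z)=z/(1+z)$ and

$$
\mathcal R(x)=\sum_if(th^{(i)})\,\psi_i(x)\psi_i(x)^T .
$$

**The shape of the filter is irrelevant.** We first show that

$$
\sum_i\min\left\{th^{(i)},\,1/(th^{(i)})\right\}=o_P(\mathcal N). \tag{10}
$$

By Theorem 1 and eq. (2), whp only $O(\varepsilon)\mathcal N$ eigenvalues have $t^{-\varepsilon}<th^{(i)}\le t^\varepsilon$. By eq. (6), the larger ones contribute at most $t^{-\varepsilon}N(t)=o_P(1)$. The smaller ones contribute at most

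$$
\sum_{k\ge0}t^{-\varepsilon}e^{-k}N(t^{1+\varepsilon}e^{k+1})=o_P(1). \tag{11}
$$

This proves eq. (10). The functions $f(z)$, $(1-e^{-z})^2$ and $\mathbf 1_{z>1}$ differ from one another by $O(\min\{z,1/z\})$. Therefore

$$
\int_D\operatorname{tr}\mathcal R=(1+o_P(1))\,\mathcal N,\qquad 
\int_D\left\|w^{1/2}\Sigma_tw^{1/2}-\mathcal R\right\|=o_P(\mathcal N). \tag{12}
$$

**A local upper bound.** Fix an interval $J\subset D$ and a vector $a\ne0$, and let $e_a(x)=w^{-1/2}a/|w^{-1/2}a|$. Let $P$ be the orthogonal projection onto functions supported in $J$ and pointwise parallel to $e_a$. Since $f$ is concave, Jensen's inequality in an eigenbasis of $PHP$ gives

$$
\int_Je_a^T\mathcal R\,e_a=\operatorname{tr}\left[Pf(tH)\right]\le\operatorname{tr}f(tPHP).
$$

The non-zero eigenvalues of $PHP$ are those of the form $\zeta\mapsto\int_J(a\cdot g_\zeta)^2/(a^Tw^{-1}a)$. By Proposition 6, whp at most $(1+O(\varepsilon))\int_J\varrho$ of them exceed $t^{-1-\varepsilon}$. Their counting function is at most $N$, so the others contribute $o_P(1)$ by eq. (11).

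Any constant unit vector $e$ is uniformly approximated by fields $e_a$ on the pieces of a fine partition of $J$. Together with the trace bound in eq. (12), this gives

$$
\int_Je^T\mathcal R\,e\le\int_J\varrho+o_P(\mathcal N). \tag{13}
$$

**The bound is attained.** Complete $e$ to an orthonormal basis and $J$ to a partition of $D$, and add the corresponding inequalities (13). By eq. (12), both sides add up to $(1+o_P(1))\mathcal N$. Each inequality is therefore an equality up to $o_P(\mathcal N)$.

Thus $\int_J\mathcal R=\mathbb 1\int_J\varrho+o_P(\mathcal N)$ for every $J$. Conjugate by $w^{-1/2}$, approximated uniformly by step functions, and use the second part of eq. (12). This proves Theorem 3. ∎

## 7 Conclusions and outlook

We have derived the number of modes that a frozen-NTK fit resolves, for tanh networks at Gaussian initialisation under assumptions (A) and (B). For $\log t\le n^{1-\eta}$, its leading term is set by the architecture, the training time and the range of the data. Width raises it only logarithmically, which gives an asymptotic explanation of the gap between modes and parameters reported in Ref. [3]. For local data, the same density of modes determines the noise part of the error band.

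The results have definite limits. They concern the kernel at initialisation, and do not show that the actual training stays lazy up to time $t$. They are asymptotic with slowly vanishing corrections, so we make no numerical prediction for widths of 20 or 25. Theorem 3 covers neither the contribution of the initial condition nor the extrapolation regions.

Two questions seem natural. The first is whether the law survives feature learning, with $v_\ell$ computed from the trained activations. The second concerns the modes between $n^{1-\eta}$ and the rank of a deep network, which can be of order $n^2$. Our lower bound uses one layer of activations at a time and does not reach them.

## Appendix A The random network

**Lemma 8.** *For every $\ell$ and $r$, $\widehat K_\ell\to K_\ell$ in probability in $C^r(I\times I)$. If (A) holds, it holds with $K_\ell$ in place of $K_1$.*

*Proof.* We have $\widehat K_1=K_1$ and

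$$
\widehat K_{\ell+1}(x,x')=C_b^{(\ell+1)}+C_w^{(\ell+1)}\left\langle\rho_i^{(\ell)}(x)\rho_i^{(\ell)}(x')\right\rangle .
$$

Assume the claim for $\ell$. By Sobolev embedding, every conditional moment of $\|\phi_i^{(\ell)}\|_{C^r}$ is $O_P(1)$. Hence $\|\widehat K_{\ell+1}\|_{C^r}=O_P(1)$ for every $r$. The conditional law of large numbers gives pointwise convergence, and the compact embedding $C^{r+1}\subset C^r$ upgrades it.

If the two Gaussian pairs in (A) are non-degenerate under $K_\ell$, they have full support. The random variable $\tanh\phi(x)$ is then linearly independent of $\tanh\phi(x')$, and also of $\phi'(x)\operatorname{sech}^2\phi(x)$. This gives (A) for $K_{\ell+1}$. ∎

**Lemma 9.** *Let $2\le\ell\le L+1$ and $\Gamma(x)=\partial\,\mathrm{NN}(x)/\partial\phi^{(\ell)}(x)$. On any deterministic set of at most $n$ points, whp $\Gamma\Gamma^T\ge c\,\mathbb 1$.*

*Proof.* For $\ell=L+1$, $\Gamma$ is the identity. Otherwise put $A_k=\partial\rho^{(k)}/\partial\phi^{(\ell)}$ and $\Delta_k=\operatorname{diag}(\operatorname{sech}^2\phi^{(k)})$. Then

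$$
A_\ell=\Delta_\ell,\qquad A_{k+1}=\Delta_{k+1}W^{(k+1)}A_k,\qquad \Gamma=W^{(L+1)}A_L .
$$

Standard bounds for Gaussian matrices [20] give whp $\|W^{(k)}\|\le C$ for $k\ge2$, and $\langle\phi_i^{(k)}(x)^2\rangle\le C$ for all $x$ and $k\le L$. Hence $\|A_k\|\le C$, and half of the diagonal entries of each $\Delta_k$ exceed a constant.

The rows $w_i$ of $W^{(k+1)}$ are independent of $A_k$. The Hanson–Wright inequality [20] and a union bound give

$$
w_iA_kA_k^Tw_j^T=\delta_{ij}\,C_w^{(k+1)}\|A_k\|_F^2/n_k+o_P(1),
$$

uniformly in $i$, $j$ and the points. Starting from $\|A_\ell\|_F^2\ge cn$, induction gives $\|A_k\|_F^2\ge cn$ for all $k\le L$. The displayed estimate at $k=L$ proves the lemma. ∎

## Appendix B Polynomials and sampling

We use the following published facts. The first four are classical; see Ref. [16] for polynomial inequalities.

**(F1) Bernstein.** Let $F$ be holomorphic and bounded by one for $|\operatorname{Im}z|\le a$, with $0<a\le1$. Some polynomial of degree $k$ is within $Ca^{-1}e^{-cak}$ of $F$ on $[-1,1]$ and on $|z|\le a/2$. Also, a polynomial $p$ of degree $k$ satisfies $|p(iy)|\le e^{k|y|}\sup_{[-1,1]}|p|$ for real $y$.

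**(F2) Markov.** A polynomial of degree $k$ satisfies $\sup_{[-1,1]}|p'|\le k^2\sup_{[-1,1]}|p|$.

**(F3) Remez.** Let $p$ have degree $k$ on a ball of $\mathbb R^d$, and let $0<\vartheta\le1/2$. Then $|p|\ge e^{-3k\sqrt\vartheta}\max|p|$ on a fraction at least $\vartheta^d$ of the ball. For $d=1$ this is the Remez inequality. The general case follows by applying it on each ray from a maximiser and integrating in polar coordinates.

**(F4) Pólya.** For a monic polynomial of degree $k$, the set $\{z\in\mathbb R:|p(z)|\le a^k\}$ has measure at most $4a$.

**(F5) Carbery–Wright [17].** A non-zero polynomial of degree at most $k$ in standard Gaussian variables satisfies $\mathbb P(|p|\le a\|p\|_{L^2})\le Cka^{1/k}$, with $C$ absolute.

**(F6) Montgomery–Vaughan [18].** If the angles $\theta_j$ are $\Delta$-separated modulo $\pi$, then

$$
\sum_{k=0}^{m}\Bigl|\sum_ja_je^{2ik\theta_j}\Bigr|^2\ge(m+1-\pi/\Delta)\sum_j|a_j|^2 .
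$$

For $\Delta\ge\pi/m$, any values at the $\theta_j$ can therefore be interpolated by $\sum_kt_ke^{2ik\theta}$, with $|t|$ at most the Euclidean norm of the values.

**(F7) Vapnik–Chervonenkis [19].** Draw $n$ independent points from a distribution on $\mathbb R^k$. Except with probability $4(2n+1)^{2k+2}e^{-np/16}$, every union of two half-spaces of probability at least $p$ contains at least $np/2$ of the points.

For the last two lemmas, fix $d\ge3$ and let $\omega$ be uniform in the unit ball of $\mathbb R^d$. Let $p_m$ be the orthonormal polynomial of degree $m$ for the law of $\omega_1$. It is a multiple of the Gegenbauer polynomial $C_m^{d/2}$, and $\sup_{[-1,1]}|p_m|\le Cm^{d/2}$. The first lemma is known [14], and we include its short proof.

**Lemma 10.** *For a homogeneous polynomial $P$ of degree $m\ge1$, let*

$$
A(\omega)=\binom{m+d-1}{m}\int_{S^{d-1}}P(e')\,p_m(\omega\cdot e')\,de',
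$$

*with normalised surface measure. Then $\|A\|_{L^2}\le Cm^{d-1}\sup_{S^{d-1}}|P|$. For every unit vector $e$ and bounded function $F$,*

$$
\mathbb E[A(\omega)F(\omega\cdot e)]=P(e)\,\mathbb E[p_m(\omega_1)F(\omega_1)] .
$$

*Proof.* The norm bound is Minkowski's inequality.

Conditioning on $\omega\cdot e$ maps polynomials to polynomials without raising the degree. Hence $p_m(\omega\cdot e')$ is orthogonal to all polynomials of lower degree, and its conditional expectation is a multiple of $p_m(\omega\cdot e)$. Letting $\omega\cdot e\to1$ identifies the multiple as $p_m(e\cdot e')/p_m(1)$.

After multiplication by the binomial coefficient, this equals $C_m^{d/2}(e\cdot e')$. The latter is the sum of the zonal kernels of degrees $m,m-2,\dots$ on the sphere, so it reproduces $P$. ∎

**Lemma 11.** *For odd $m$ and $a\ge1$,*

$$
\left|\mathbb E[p_m(\omega_1)\tanh(a\omega_1)]\right|\ge c\,a^{-2}m^{-d/2}e^{-\pi m/(2a)} .
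$$

*Proof.* Write

$$
\tanh(az)=\frac1a\sum_{k\ge0}\frac{2z}{z^2+y_k^2},\qquad y_k=\frac{\pi(k+1/2)}{a}.
$$

The quotient $(p_m(z)-p_m(iy))/(z-iy)$ has degree less than $m$, so it is orthogonal to $p_m$. Together with the symmetry of $\omega_1$, this gives

$$
\mathbb E\left[\frac{2\omega_1\,p_m(\omega_1)}{\omega_1^2+y^2}\right]
=\frac{2iy}{p_m(iy)}\;\mathbb E\left[\frac{p_m(\omega_1)^2}{\omega_1^2+y^2}\right].
$$

Since $p_m$ is odd and has real zeros, $iy/p_m(iy)$ is real and its sign does not depend on $y$. All terms of the series therefore have the same sign, and we may keep only $k=0$. The last expectation is at least $1/(1+y_0^2)$, and (F1) gives $|p_m(iy_0)|\le Cm^{d/2}e^{my_0}$. ∎
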